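\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\allowdisplaybreaks

\begin{document}

\title{A Cap-Free Optimality Gap for On-Demand Age of Information under Partial Battery Knowledge in Energy Harvesting IoT Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge node serves on-demand requests for the status of $K$ energy harvesting sensors. It may command at most $N=\Gamma K$ sensors per slot, and it learns a battery level only by commanding the sensor. Requests and energy arrivals are independent Bernoulli processes with known rates. For this model, Hatami, Leinonen, and Codreanu gave the optimality gap $\Delta^{\max}/(\Gamma\sqrt K)$ for their relax-then-truncate policy, where $\Delta^{\max}$ is a cap on the age of information. We build a different policy, relax-then-emulate, from exact solutions of the same per-sensor problems. We prove that its gap is at most $c_*L^{3/2}\sqrt N/K\le c_*L/\sqrt K$, where $L=\min\{\Delta^{\max},1/\Gamma\}$ and $c_*$ is an absolute constant. Thus the product of $\Delta^{\max}$ and $1/\Gamma$ is replaced by their minimum, and the cap can be removed altogether. The bound is uniform in the request rates, harvesting rates, and battery sizes, and it needs no unichain or mixing assumption. If the request rates are bounded below, the policy is within a factor $1+O(1/\sqrt K)$ of optimal for every budget. For bounded $L$ and $N\le K/2$, the order $\sqrt N/K$ is the exact worst-case distance between the optimum and the relaxed lower bound.
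\end{abstract}

\section{Introduction}
Sensors in Internet of Things (IoT) networks often run on harvested energy and share a few radio channels. Both resources limit the freshness of their data, which is commonly measured by the \emph{Age of Information} (AoI). Analyses of such networks usually cap the AoI at some value $\Delta^{\max}$. Since the cap is meant to be too large to matter, a performance guarantee should not deteriorate as it grows.

A common design method relaxes the per-slot transmission constraint to a time average and then discards surplus commands. It was used for power-constrained sources in \cite{tang} and for \emph{energy harvesting} (EH) sensors with known battery levels in \cite{exact}. Hatami, Leinonen, and Codreanu \cite{source,journal} extended it to \emph{partial battery knowledge}. For $K$ sensors and $N=\Gamma K$ commands per slot, \cite[Theorem~1]{source} states asymptotic optimality under a unichain assumption, with the gap $\Delta^{\max}/(\Gamma\sqrt K)$. A later multi-sensor policy for partial battery knowledge \cite{wu} is evaluated by simulation.

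The problem is also a restless bandit. Gaps of order $1/\sqrt K$ are known under a synchronization assumption \cite{ftva}, for aperiodic unichain arms \cite{id}, and for fully heterogeneous arms with bounded mixing times \cite{het}. Faster rates are known for identical arms under non-degeneracy and local stability \cite{exp,oneoverN}. These results require finite state spaces and bounded costs, and their constants depend on the cost range and on synchronization or mixing properties. Here the belief space is infinite, the cost range is $\Delta^{\max}$, and a sensor that harvests slowly may also mix slowly.

We consider the model of \cite{source}, and we also allow $\Delta^{\max}=\infty$. We construct a policy, \emph{relax-then-emulate}, whose optimality gap is at most
\[
c_*\,\frac{L^{3/2}\sqrt N}{K}\;\le\; c_*\,\frac{\min\{\Delta^{\max},1/\Gamma\}}{\sqrt K},\qquad L\triangleq\min\{\Delta^{\max},1/\Gamma\},
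\]
for an absolute constant $c_*$ (Theorem~\ref{thm}). Up to this constant, which we do not optimize, the bound of \cite{source} improves by a factor of at least $\max\{\Delta^{\max},1/\Gamma\}$. For fixed $\Gamma\le1/2$, the order in $K$ cannot be improved by any comparison with the relaxed lower bound (Proposition~\ref{prop}). The guarantee assumes that the per-sensor problems are solved exactly.

The argument in \cite{source} charges a discarded command in one slot only and does not follow its effect on later ages and batteries. We do not use that argument, and we make no claim about relax-then-truncate itself. We take the Lagrangian decomposition from \cite{source}, the idea of following simulated arms from \cite{ftva}, and the use of fixed priorities from \cite{id,het}. Two ingredients are new. The first is a scheduler whose delay bound holds for arbitrary independent stationary command streams within the average budget. The second is a repair rule that makes the cost of a delay linear in its length, uniformly in the sensor's parameters, although the battery is hidden.

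\emph{Notation:} We write $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The relation $x\lesssim y$ means $x\le cy$ for an absolute constant $c$.

\section{System Model and Problem Formulation}
\subsection{Network Model}
There are $K$ sensors and one cache-enabled edge node. At the start of slot $t=1,2,\dots$, the status of sensor $k$ is requested ($r_k(t)=1$) with probability $p_k\in(0,1]$. Having seen the requests, the edge node chooses commands $a_k(t)\in\{0,1\}$ subject to
\begin{equation}\label{budget}
\textstyle\sum_{k=1}^K a_k(t)\le N\quad\text{for all }t,
\end{equation}
where $1\le N<K$. We put $\Gamma=N/K$.

\subsection{Energy Harvesting Sensors}
In each slot, sensor $k$ harvests one unit ($e_k(t)=1$) with probability $\lambda_k\in(0,1]$. All requests and arrivals are independent, and all parameters are known. The battery has a finite capacity $B_k\ge1$ and level $b_k(t)$ at the start of slot $t$. A command produces an \emph{update} if the battery is nonempty and \emph{fails} otherwise:
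\[
d_k(t)=a_k(t)\ind{b_k(t)\ge1},\qquad b_k(t+1)=\big(b_k(t)-d_k(t)+e_k(t)\big)\wedge B_k .
\]
We call $b_k(t)-d_k(t)$ the \emph{residual level} in slot $t$. As the initial condition, every sensor has sent an update in slot $0$ with a known residual level.

We will use one property of $A\sim\mathrm{Bin}(m,\lambda)$. For every integer $y\ge0$ with $\Pr(A\ge y)>0$,
\begin{equation}\label{over}
\E[A-y\mid A\ge y]\le m\lambda ,
\end{equation}
because at most $m$ fresh trials remain after the $y$th success.

\subsection{Status Updating with Partial Battery Knowledge}
An update reports the current battery level, and a failure shows that the level is zero. The edge node has no other battery information. Call a policy \emph{informed} if each command also reveals the sensor's whole arrival sequence since its previous command.

\begin{lemm}\label{informed}
For every informed policy, there is an ordinary randomized policy with the same joint law of requests, commands, and updates.
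\end{lemm}
\begin{proof}
Suppose that a command to sensor $k$ finds level $b$, and that the previous command, $m$ slots earlier, left residual level $j$. The edge node draws $m$ independent Bernoulli$(\lambda_k)$ bits conditioned on $(j+\text{their sum})\wedge B_k=b$, and passes them to the informed policy. In both systems, given everything the policy has seen, the arrivals since each sensor's last command are independent Bernoulli variables. Hence the new string has the same conditional law in both. It also determines the outcome of the command and the residual level in the same way. Induction over the slots completes the proof.
\end{proof}

\subsection{On-demand Age of Information}
Write $D\triangleq\Delta^{\max}\in\{2,3,\dots\}\cup\{\infty\}$, so that $L=D\wedge(K/N)$. Let $u_k(t)$ be the last slot up to and including $t$ with an update from sensor $k$. The AoI and the on-demand AoI are
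\[
\Delta_k(t+1)=(t-u_k(t)+1)\wedge D,\qquad c_k(t)=r_k(t)\Delta_k(t+1).
\]

\subsection{Problem Formulation}
For a policy $\pi$, possibly randomized and history dependent, let
\[
\bar C_\pi=\limsup_{n\to\infty}\frac1{Kn}\sum_{t=1}^n\sum_{k=1}^K\E_\pi[c_k(t)],\qquad
\bar J_\pi=\limsup_{n\to\infty}\frac1{Kn}\sum_{t=1}^n\sum_{k=1}^K\E_\pi[a_k(t)].
\]
The optimal cost $\bar C^\star$ is the infimum of $\bar C_\pi$ subject to \eqref{budget}. The relaxed cost $\bar C_\R$ is the infimum subject only to $\bar J_\pi\le\Gamma$. Thus $\bar C_\R\le\bar C^\star$.

\section{Relax-then-Emulate: Status Updating with a Cap-Free Gap}
We first solve the relaxed problem by a family of independent stationary \emph{virtual sensors}. We then describe how the real sensors emulate them under \eqref{budget}. Finally, we bound the delay of the commands and the cost of that delay.

\subsection{The Relaxed Problem}
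\subsubsection{Per-sensor policies for a fixed multiplier}
Fix a sensor, drop its index, and charge $\mu\ge0$ per command. Before the request of a slot is seen, the belief-state can be written as $z=(j,m,\Delta)$ (cf.\ \cite{journal,wu}). This means that the age is $\Delta$ and the battery level is distributed as $(j+\mathrm{Bin}(m,\lambda))\wedge B$. An action maps the request to a command. The state space is countable, and every state has finitely many actions and successors.

An update with residual level $j$ leads to $z_j=(j,1,1)$. Let $z^\circ=(B,0,1)$, and let $V_\alpha$ be the optimal $\alpha$-discounted value of the cost $c(t)+\mu a(t)$. Define
\[
g(\mu)=\liminf_{\alpha\uparrow1}\,(1-\alpha)V_\alpha(z^\circ),\qquad T=\big\lceil\max\{3/\lambda,\sqrt{\mu/p}\}\big\rceil .
\]

\begin{lemm}\label{single}
There is a deterministic belief-state policy with a stationary regime whose mean cost $C$, command rate $J$, and update rate $\sigma$ satisfy
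\[
C+\mu J\le g(\mu)\lesssim pT,\qquad \sigma T\lesssim1 .
\]
Either this policy never commands, or it updates infinitely often and has the following property. Let $R$ be the number of requests after slot $t$, up to and including the slot of the next update. Then
\begin{equation}\label{regular}
\E[R\wedge D\mid\text{the whole past through slot $t$, including the battery}]\lesssim T .
\end{equation}
\end{lemm}

\begin{proof}
\emph{Step 1: Comparison of states.} Suppose that the sensor starts with at least the energy, and at most the age, of an imagined sensor. An informed policy can run the imagined sensor on the same requests and arrivals and copy its commands. This preserves both inequalities. By Lemma~\ref{informed}, $V_\alpha(z^\circ)\le V_\alpha(z)$ for all $z$, and $V_\alpha(z_j)$ is nonincreasing in $j$.

Let $z$ have age $\Delta$ and hidden level $b$. Let $j\in\{0,\dots,B-1\}$ be a random target having any joint law with $b$. We claim that
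\begin{equation}\label{recharge}
V_\alpha(z)-\E V_\alpha(z_j)\lesssim pT\big(T+\Delta+\E(j-b)^+/\lambda\big).
\end{equation}
To see this, command every $T$ slots. At the first command an informed policy learns $b$ and draws $j$. Continue until an update leaves at least $j$ units, and act optimally afterwards.

Let $A_1,A_2,\dots$ be the independent $\mathrm{Bin}(T,\lambda)$ arrivals of the periods. A full battery ends the procedure, so the number of commands is at most
$\nu=\min\{n\ge1:\sum_{i\le n}(A_i-1)\ge(j-b)^+\}$.
Wald's identity and \eqref{over} give $(\lambda T-1)\E\nu\le\E(j-b)^++\lambda T$, where $\lambda T\ge3$. A command fails only after a period without arrivals, which has probability at most $e^{-3}$. Hence each interval between updates has conditional expected age cost $\lesssim pT^2$, with an additional $\lesssim pT\Delta$ for the first interval. There are at most $\nu$ intervals, and $\mu\le pT^2$. Costs are nonnegative, so discounting only reduces them, and \eqref{recharge} follows. Commanding every $T$ slots forever shows in the same way that $V_\alpha$ is finite and that $g\triangleq g(\mu)\lesssim pT$.

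\emph{Step 2: Optimality equation.} We use the vanishing discount method \cite{sennott}. Put $h_\alpha=V_\alpha-V_\alpha(z^\circ)\ge0$. From $z_{B-1}$, copy an optimal policy for $z^\circ$ through its first command, say in the $X$th slot. That command takes $z^\circ$ to $z_{B-1}$. Given $X$, the copied command fails with probability at most $(1-\lambda)^X$, and then the age is at most $X+1$. Applying \eqref{recharge} with $j=B-1$ after this command shows that $\sup_\alpha h_\alpha(z_{B-1})<\infty$. By \eqref{recharge} again, $\sup_\alpha h_\alpha(z)<\infty$ for every $z$.

Choose a sequence $\alpha\uparrow1$ along which $(1-\alpha)V_\alpha(z^\circ)\to g$, and along which $h_\alpha$ and the optimal actions converge pointwise. The limit is a policy with one-slot cost $\mathsf c$ and kernel $\mathsf P$, together with a function $h\ge0$, such that
\begin{equation}\label{acoe}
g+h=\mathsf c+\mathsf Ph .
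\end{equation}
Moreover, \eqref{recharge} holds with $h$ in place of $V_\alpha$. If $g\ge pD$, the policy that never commands proves the lemma. Assume therefore that $g<pD$, and use the limit policy.

\emph{Step 3: Time to the next update.} Start from any state $z$ with age $\Delta$. Let the first update occur in the $X$th slot, with residual level $j$, and let $R$ count the requests in these $X$ slots. Except in the update slot, the $i$th request sees an age of at least $(\Delta+i)\wedge D$. The cost of the $X$ slots is thus at least $\psi(R-1)$, where
\[
\psi(x)=\int_0^{x^+}\big((\Delta+y)\wedge D\big)\,dy
\]
is convex. Let $R_n$ count the requests in the first $X\wedge n$ slots, so that $\E R_n=p\,\E[X\wedge n]$. Stopping \eqref{acoe} at $X\wedge n$ and using Jensen's inequality gives $\psi(\E R_n-1)\le(g/p)\E R_n+h(z)$. The slope of $\psi$ tends to $D>g/p$, so $\E R=p\,\E X<\infty$. Letting $n\to\infty$ in the stopped equation, we obtain
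\[
\psi(\E R-1)\le g\,\E X+h(z)-\E h(z_j)\lesssim T(T+\Delta+\E R).
\]
The last step uses \eqref{recharge} and $\E(j-b)^+\le\lambda\E X$. Put $x=\E R-1$. If $x\wedge D\ge T$, then concavity of the integrand of $\psi$ gives
\[
\tfrac12(x\wedge D)(\Delta+x)\le\psi(x)\lesssim T(\Delta+x).
\]
In all cases $x\wedge D\lesssim T$, so $\E[R\wedge D]\lesssim T$ from every belief-state.

To condition on the battery as well, split $R$ at the next command. The number of requests up to that command is at most $R$ and does not depend on the hidden level. If the command fails, the sensor restarts from a belief-state whose hidden arrival is fresh. Applying the last bound to both parts proves \eqref{regular}.

\emph{Step 4: Stationarity.} The chain reaches the finite set $\{z_0,\dots,z_{B-1}\}$ in finite mean time from every state, so it has a positive recurrent class. Take the stationary regime on that class. Iterating \eqref{acoe} and using $h\ge0$ gives $C+\mu J\le g$. If $3/\lambda\ge\sqrt{\mu/p}$, then $\sigma T\le\lambda T\le4$. Otherwise $\sigma T\le JT\le gT/\mu\lesssim pT^2/\mu\le4$.
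\end{proof}

\subsubsection{Choice of the multiplier}
Under any joint policy, sensor $k$ follows a single-sensor policy with external randomization. Its discounted Lagrangian cost is therefore at least $V_{\alpha,k}(z^\circ)$. Since upper Abel limits are at most upper Ces\`aro limits,
\begin{equation}\label{dual}
\textstyle\sum_kg_k(\mu)\le K\bar C_\R+\mu N\quad\text{for all }\mu\ge0 .
\end{equation}
Let $J(\mu)$ be the total command rate of the $K$ policies of Lemma~\ref{single}. That lemma gives $J(\mu)\to0$ as $\mu\to\infty$. If $J(0)\le N$, we use $\mu=0$. Otherwise, bisection gives $\mu^-<\mu^+\le\mu^-+1/N$ with $J(\mu^-)>N\ge J(\mu^+)$. Choose $\vartheta$ such that $\vartheta J(\mu^-)+(1-\vartheta)J(\mu^+)=N$. Independently and once only, each sensor selects $\mu^-$ with probability $\vartheta$ and $\mu^+$ otherwise.

\emph{Virtual sensor} $k$ is the resulting stationary process, indexed by $t\in\mathbb Z$. Its variables carry hats, and $\mathcal V_k$ denotes its whole trajectory, including its multiplier. In the mixed case, Lemma~\ref{single} and \eqref{dual} bound the total mean cost by $K\bar C_\R+(1-\vartheta)(N-J(\mu^+))(\mu^+-\mu^-)$. Hence, in both cases,
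\begin{equation}\label{virtual}
\textstyle\sum_k\E\hat a_k(t)\le N,\qquad\sum_k\E\hat c_k(t)\le K\bar C_\R+1 .
\end{equation}

\subsection{Emulation Procedure}
We describe the relax-then-emulate policy $\tilde\pi$ as an informed policy and implement it by Lemma~\ref{informed}. Put
\[
w=\sqrt{L/N},\qquad q=\lceil w\rceil,\qquad H_k=\lceil3/\lambda_k\rceil .
\]
All phases below are uniform, and all phases, coins, and priorities are independent.

\subsubsection{Calls and rests}
The edge node samples the past of each virtual sensor from its stationary law. It then runs the virtual sensor on the real requests and, except during the rests defined below, on the real energy arrivals.

A virtual command opens a \emph{call}, or joins the sensor's call if one is open. One real command closes the call, including any virtual command of the same slot. The call is \emph{productive} if it contains a virtual update.

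Suppose that a call closes in slot $t$ with real and virtual residual levels $b$ and $\hat b$. The \emph{debt} is $(\hat b-b)^+$ if the call was productive and $0$ otherwise. Slot $0$ is treated as the end of a productive call. If the debt is positive and $H_k\le D$, the sensor \emph{rests}. The virtual arrivals of slots $t,\dots,t+H_k-1$ are then simulated independently, and the virtual commands of slots $t+1,\dots,t+H_k$ open no call.

\subsubsection{Release times}
Calls are held briefly so that bursts of commands merge. Each sensor has a grid of period $q$ with a random phase. Round all its virtual commands, including those in rests, up to the grid, and call the resulting slots \emph{marks}. Let $M_k(m)$ be the number of marks in a fixed window of $m$ slots, and put
\[
F(m)=\textstyle\sum_k\E\big[M_k(m)(M_k(m)-1)\big],\qquad
\beta=\max\big\{F(m)/m^2: m\in\{2q,4q,8q,\dots\},\ m\le2L\big\}.
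\]
An empty maximum is $0$. If $\beta=0$, the marks stay where they are.

Otherwise, let $m=2v$ attain the maximum. Each sensor divides time into frames of $2v$ slots with a random phase. Let $M'$ and $M''$ count its marks in the two halves of a frame. In each frame it applies two rules.
\begin{itemize}
\item With probability $w/(2v)$, all marks move to the last slot of the frame.
\item If this does not happen, then with probability $wM'/v$ the second half is cut into $\lceil M'/2\rceil$ intervals whose lengths differ by at most one. Each mark there moves to the end of its interval.
\end{itemize}
The two probabilities are at most $1/2$ and $1$, because $v\ge q\ge w$ and $M'\le v/q$.

Let $\rho_k(s)$ be the final position of the mark of a virtual command in slot $s$. The map $\rho_k$ is nondecreasing, and $\rho_k(s)$ does not depend on virtual commands after $s$. A call opened in slot $s$ is \emph{released} in slot $\rho_k(s)$.

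\subsubsection{Service}
Each sensor has a fixed priority $U_k$, uniform on $[0,1]$. It also has \emph{promotion slots} of period $\lceil2K/N\rceil$ with a random phase. A released call is promoted if it is still open at such a slot. In every slot, the edge node serves as many released calls as \eqref{budget} permits. It takes the promoted calls first, in order of promotion, and then the others in decreasing order of $U_k$.

The procedure is causal. Only the first virtual command of a call is needed to schedule it, and the closing command reveals the arrivals that determine the others. The online work is $O(K)$ per slot on average, since the sampling in Lemma~\ref{informed} is linear in the length of the string.

\subsection{Optimality Gap of the Relax-then-Emulate Approach}
For the analysis, we generate the independent trajectories $\mathcal V_1,\dots,\mathcal V_K$ first. We then set $e_k=\hat e_k$ outside rests and draw $e_k$ afresh within rests. In every slot, the pair $(e_k,\hat e_k)$ has the same conditional law as in the procedure, so the two descriptions are equivalent. In particular, the virtual sensors are independent of each other and of the phases, coins, and priorities.

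We begin with a maximal inequality that needs no mixing. It combines standard tools from \cite{blm,durrett}.

\begin{lemm}\label{maximal}
Let $\xi_1,\dots,\xi_K$ be independent stationary $\{0,1\}$-valued processes. Put $Z_l(n)=\sum_{t=1}^n\xi_l(t)$, $S_n=\sum_l(Z_l(n)-\E Z_l(n))$, and $Q(m)=\sum_l\E[Z_l(m)^2]$. For every $\delta>0$,
\[
\Pr(S_n\ge\delta n\text{ for some }n\ge m)\le20\,Q(m)/(\delta m)^2 .
\]
\end{lemm}
\begin{proof}
Let $Y=\max_{0\le n\le m}S_n$. Symmetrization with independent standard normal variables $\zeta_l$ gives
$\E Y\le\sqrt{2\pi}\,\E\max_{0\le n\le m}\sum_l\zeta_lZ_l(n)$.
For $n'\le n$ we have $\sum_l(Z_l(n)-Z_l(n'))^2\le\sum_lZ_l(n)^2-\sum_lZ_l(n')^2$. Given the $Z_l$, the Sudakov--Fernique inequality therefore bounds the expected Gaussian maximum by that of a Brownian motion on $[0,\sum_lZ_l(m)^2]$. Hence $\E Y\le2\sqrt{Q(m)}$. Replacing $Z_l$ by zero, with the centering kept, changes $Y$ by at most $Z_l(m)$. The Efron--Stein inequality thus gives $\mathrm{Var}\,Y\le Q(m)$, and $\E Y^2\le5Q(m)$.

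Let $Y_1,Y_2,\dots$ be the versions of $Y$ for consecutive blocks of $m$ slots. Suppose that $S_n\ge\delta n$ with $n\ge m$, and let $i=\lceil n/m\rceil\le2n/m$. Then $S_n\le Y_1+\dots+Y_i$, so $(Y_1^2+\dots+Y_i^2)/i\ge(\delta m/2)^2$. By the maximal ergodic inequality for the stationary sequence $(Y_i^2)$, this happens for some $i$ with probability at most $\E Y^2/(\delta m/2)^2$.
\end{proof}

Let $\gamma_k(t)$ indicate that $t$ is the final position of some mark of sensor $k$. These processes are independent and stationary, and a call can be released only when $\gamma_k(t)=1$. The next lemma shows that burstiness, measured by $\beta$, raises their second moments but also frees bandwidth.

\begin{lemm}\label{release}
Let $\eta=w\beta/8$. Then $\sum_k\E\gamma_k(t)\le N-\eta$, and
\[
\textstyle\sum_k\E\big[\big(\sum_{t=1}^m\gamma_k(t)\big)^2\big]\le3Nm+4\beta m^2\quad\text{for }m\le L .
\]
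Every virtual command $s$ of sensor $k$ satisfies $\rho_k(s)-s\le3L$ and $\E[\rho_k(s)-s\mid\mathcal V_k]\le4w$.
\end{lemm}
\begin{proof}
Rounding adds at most $q-1\le w\le L$ slots, and a frame has at most $2L$ slots. The two rules add at most $2v$ and $2v/M'$ slots, with probabilities at most $w/(2v)$ and $wM'/v$. This proves the last statement.

By \eqref{virtual}, the marks have total rate at most $N$. Let $\beta>0$. Given the marks of a frame, the expected number removed by merging is at least
\[
\frac w{2v}\Big[(M'+M''-1)^++M'\big(M''-\lceil M'/2\rceil\big)^+\Big]\ge\frac w{2v}\Big[M'M''-\tfrac12M'(M'-1)\Big].
\]
The inequality is trivial if $M'M''=0$. Otherwise it follows from $\lceil M'/2\rceil\le(M'-1)/2+1$ and $M'\le M'+M''-1$. By stationarity, $\sum_k\E[M'M'']=F(2v)/2-F(v)$. Also $F(v)\le F(2v)/4$, by the choice of $v$ and because $F(q)=0$. The total saving per slot is therefore at least
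\[
\frac w{(2v)^2}\Big(\frac{F(2v)}2-\frac{3F(v)}2\Big)\ge\frac{w\beta}8 .
\]

Suppose that a window of $m$ slots contains $Z$ final positions and $M$ original marks of one sensor. Every final position except possibly the first comes from a mark inside the window. Hence $Z\le M+1$ and $Z^2\le Z+2M+M(M-1)$. Summing expectations gives the bound $3Nm+F(m)$. If $m\le q$, then $F(m)=0$. Otherwise, rounding $m$ up to the next $2^iq$ gives $F(m)\le4\beta m^2$.
\end{proof}

Let $\mathcal E_k$ consist of all phases, coins, and priorities, together with the virtual trajectories and fresh arrival draws of the other sensors. It is independent of $\mathcal V_k$ and of sensor $k$'s own fresh draws.

\begin{lemm}\label{delay}
For every virtual command $s$ of sensor $k$, there is an integer $W(s)\ge0$, determined by $\mathcal E_k$ and the sensor's virtual commands up to $s$, with the following properties. If $s$ belongs to a call, then that call is closed by slot $s+W(s)$. Moreover,
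\[
W(s)\wedge D\le6L,\qquad\E[W(s)\wedge D\mid\mathcal V_k]\lesssim w .
\]
\end{lemm}
\begin{proof}
Condition on $U_k=x$. Let $\xi_l=\gamma_l$ if $U_l>x$. For all other $l$, including $l=k$, let $\xi_l$ indicate the promotion slots of $l$. These processes are independent, stationary, and independent of $\mathcal V_k$ and $\rho_k$. Put $\xi=\sum_l\xi_l$, and call slot $t$ \emph{free} if
\[
\textstyle\sum_{i=0}^{n-1}\xi(t-i)<Nn\quad\text{for all }n\ge1 .
\]

Call a released call \emph{urgent} if it is promoted or its sensor has priority above $x$. Urgent calls are served before all others, and at most $\xi(t)$ calls become urgent in slot $t$. Suppose that a released call of sensor $k$ is left unserved in slot $t$. Then $N$ urgent calls are served in that slot. Take the longest run of such slots that ends at $t$. No urgent call was left over before the run, so all those served in it became urgent within it. Hence $t$ is not free.

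A released call also waits at most $3K/N$ slots, because it is promoted within $2K/N$ slots and then has fewer than $K$ calls ahead of it. Let $\omega\ge0$ be the time from $\rho_k(s)$ to the next free slot. Since $\rho_k$ is nondecreasing, we may take
\[
W(s)=\rho_k(s)-s+\big(\omega\wedge\lfloor3K/N\rfloor\big).
\]
By Lemma~\ref{release}, $W(s)\wedge D\le6L$, and it remains to show that $\E[\omega\wedge\lfloor L\rfloor\mid\mathcal V_k]\lesssim w$.

We have $\E\xi(t)\le(1-x)(N-\eta)+xN/2+N/(2K)$ and $\eta\le N$. For $x\ge4/K$, it follows that $N-\E\xi(t)\ge(xN+\eta)/8$. For $m\le L$, a window of $m$ slots contains at most one promotion slot of each sensor. Lemma~\ref{release} then gives $Q(m)\le4Nm+4\beta m^2$.

If $\omega\ge m$, then $m$ consecutive slots are not free. Each of them ends an interval on which $\xi$ averages at least $N$. Joining such intervals backwards from slot $\rho_k(s)+m-1$ gives one of length at least $m$. Lemma~\ref{maximal}, in reversed time, yields for $x\ge4/K$
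\[
\Pr(\omega\ge m\mid\mathcal V_k,U_k=x)\lesssim\min\Big\{1,\frac1{mNx^2}\Big\}+\frac\beta{(xN+\eta)^2}.
\]
The last term vanishes if $\beta=0$, and otherwise it integrates to at most $\beta/(N\eta)=8/(Nw)$. Integrating over $x$ and summing over $m\le L$, we get
\[
\E[\omega\wedge\lfloor L\rfloor\mid\mathcal V_k]\lesssim\sum_{m\le L}\Big(\frac1K+\frac1{\sqrt{mN}}+\frac1{Nw}\Big)\lesssim w ,
\]
since $L/K\le1/N\le w$ and $L/(Nw)=w$.
\end{proof}

A late command does more than postpone an update. The battery may overflow while the call waits, or the command may spend a unit that the virtual sensor still holds. The next lemma bounds the lasting cost of both effects.

\begin{lemm}\label{emulate}
Let $\sigma_k=\E\hat d_k(t)$. Under $\tilde\pi$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[c_k(t)-\hat c_k(t)]\lesssim w\big(\min\{1,\sigma_kD\}+\sigma_kL\big).
\]
\end{lemm}

\begin{proof}
Drop the index $k$ and condition on the sensor's multiplier. This is enough, because the bound is concave in $\sigma$. If the virtual sensor never commands, its age is $D$ and there is nothing to prove. Otherwise \eqref{regular} holds. Below, the past always includes $\mathcal E_k$, which does not change the law of the sensor's future requests and arrivals. We write $O(1)$ for terms that are bounded as the horizon $n$ grows. Note that $3\le\lambda H\le4$ and $H\le T$.

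A virtual update is \emph{pending} while it belongs to an open call. Let $\tilde u(t)$ be the last virtual update up to $t$ that is not pending at the end of slot $t$. A \emph{loss} occurs at the end of a rest that contains a virtual update, and at a failed real command that closes a productive call. A loss in slot $\theta$ has \emph{lag} $\ell=\tilde u(\theta)-u(\theta)$. Steps 1--3 show that
\begin{equation}\label{lags}
\E\textstyle\sum(\ell\wedge D)\lesssim w\sigma n+O(1),
\end{equation}
where the sum is over the losses up to the first real command at or after slot $n$. Step 4 converts lags into cost.

\emph{Step 1: Slips.} For a virtual command $s$, let $s'$ be the next one. We define three types of \emph{slip} at $s$, each with a weight.
\begin{enumerate}
\item The command $s$ is an update, and there is a virtual arrival in $[s,s+W(s))$. The weight is $H\wedge D$.
\item The command $s$ fails, and $[s,s')$ has at least two virtual arrivals, the first before $s+W(s)$. The weight is $H\wedge D$.
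\item The command $s$ fails, and $[s,s')$ has at least one virtual arrival, all before $s+W(s)$. The weight is $(s'-s)\wedge D$.
\end{enumerate}
Condition on the past through the command $s$ and on all requests. This fixes $W=W(s)$ and $X=s'-s$, and leaves the arrivals from slot $s$ on independent. Type 1 has probability at most $1\wedge\lambda W$.

If $s$ fails, then $s'$ is an update with probability $\varpi=1-(1-\lambda)^X$. Stopping at the first arrival shows that type 2 has probability at most $(1\wedge\lambda W)\varpi$. Given their number, the arrival slots are a uniform subset of $[s,s')$, so type 3 has probability at most $(1\wedge(W/X))\varpi$.

The expected weight is thus $\lesssim W\wedge D$ at an update and $\lesssim(W\wedge D)\varpi$ at a failure. Now $\varpi$ is a function of $\mathcal V_k$. Its expected sum over the failures in $[1,n]$ is at most $\sigma n+1$, since each update follows at most one failure directly. By Lemma~\ref{delay}, the slips in $[1,n]$ have expected total weight $\lesssim w(\sigma n+1)$.

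\emph{Step 2: Rounds without debt.} Let $0=t_0<t_1<\cdots$ be the real command slots. \emph{Round $i$} is $(t_i,t_{i+1}]$. Let $b_i$, $\hat b_i$, and $\kappa_i$ be the residual levels and the debt at $t_i$, and call the round \emph{indebted} if $\kappa_i\ge1$. Let $I_i\in\{0,1,2\}$ count a type 1 slip at the first virtual update of the round's call and a type 2 slip at the last virtual command of the previous call. No slip is counted twice.

An unproductive call leaves $\kappa_{i+1}=0$. For a productive call, let $s$ be its first virtual update, and let $A'$ count the arrivals in $[s,t_{i+1})$. Then
$\hat b_{i+1}\le(\hat b(s)-1+A')\wedge B$ and $b_{i+1}=\big(((b(s)+A')\wedge B)-1\big)^+$. Hence
\begin{equation}\label{debt}
\kappa_{i+1}\le\big(\hat b(s)-\max\{b(s),1\}\big)^++\ind{A'\ge1},
\end{equation}
and $A'\ge1$ implies a type 1 slip at $s$. Note also that $(\hat b-b)^+$ cannot grow while the arrivals are shared and no real command is sent.

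Suppose that $\kappa_i=0$. If $\hat b_i\le b_i$, then $\hat b(s)\le b(s)$. So $\kappa_{i+1}\le I_i$, and the round has no loss.

If $\hat b_i>b_i$, the previous call was unproductive. Let $s_0$ be its last virtual command. The virtual battery was empty at $s_0$, so $1\le\hat b_i\le b(t_i)$. Thus a unit arrived in $[s_0,t_i)$, the real command at $t_i$ succeeded, and $\hat b_i=b_i+1$. The virtual command after $s_0$ is the update $s$. We have $\hat b(s)\le b(s)+1$, and $\hat b(s)=1$ unless $s_0$ has a type 2 slip. So \eqref{debt} again gives $\kappa_{i+1}\le I_i$. A loss requires $b_i=0$ and no arrival in $[t_i,t_{i+1})$. In that case $s_0$ has a type 3 slip, the lag is $s-t_i\le s-s_0$, and $\kappa_{i+1}=0$.

We have shown three facts about a round without debt. It satisfies $\kappa_{i+1}\le I_i$. If it has a loss, then $\ell\wedge D$ is at most the weight of a type 3 slip that no other round uses. If its real command fails, it leaves no debt.

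\emph{Step 3: Indebted rounds.} All sums below are over the rounds with $t_i<n$. If $H>D$, there are no rests, and a loss means $b(s)=0$. By \eqref{debt}, an indebted round then satisfies $\kappa_{i+1}\le\kappa_i-\ind{\text{loss}}+I_i$. The indebted rounds therefore have at most $B+\sum I_i$ losses, each with $\ell\wedge D\le H\wedge D$. With Steps 1 and 2, this gives \eqref{lags}.

Now let $H\le D$, so that every indebted round begins with a rest. Let $A$ and $\hat A$ count the real and the virtual arrivals of the rest, and let $S_i$ indicate that the rest contains a virtual update. (Put $S_i=0$ in other rounds.) Given the past, $A$ and $\hat A$ are $\mathrm{Bin}(H,\lambda)$, and $A$ is independent of $(\hat A,S_i)$. By \eqref{debt},
\begin{equation}\label{rest}
\kappa_{i+1}\le(\kappa_i+\hat A-S_i-A)^+\,\ind{b_i+A<B}+I_i .
\end{equation}

We use two potentials. First, let $\phi(y)=(y+\lambda H)\ind{y\ge1}$. For every integer $y\ge0$, \eqref{over} gives
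\[
\E\phi\big((y-A)^+\big)=y-\E\big[(y-A+\lambda H)\ind{A\ge y}\big]\le y .
\]
Apply this with $y=\kappa_i+\hat A-S_i$, and use $\phi(y+1)\le\phi(y)+5$. In every round, $\phi(\kappa_{i+1})-\phi(\kappa_i)+S_i-5I_i$ then has nonpositive conditional mean. Hence
\begin{equation}\label{skips}
\E\textstyle\sum S_i\le5\,\E\sum I_i+O(1).
\end{equation}
Second, let $\Psi_i=2^{-b_i}\ind{\kappa_i\ge1}$. If $I_i=0$ and $\kappa_{i+1}\ge1$, then round $i$ is indebted. Also $b_i+A<B$ by \eqref{rest}, so $b_{i+1}\ge b_i+A-1$. Thus $\Psi_{i+1}\le2^{1-A}\Psi_i+I_i$. Since $\E2^{-A}\le e^{-3/2}<1/4$, summation gives
\begin{equation}\label{empty}
\E\,\#\{i:\kappa_i\ge1,\ b_i=0\}\le\E\textstyle\sum\Psi_i\le2\,\E\sum I_i+O(1).
\end{equation}

Consider an indebted round with $b_i\ge1$. The commands at $t_i$ and $t_{i+1}$ both succeed, so its total lag is at most $HS_i$.

Consider next an indebted round with $b_i=0$, and let $t_j=u(t_i)$. Then $b_j=0$ and the commands at $t_{j+1},\dots,t_i$ all failed. By the third fact of Step 2, rounds $j,\dots,i$ are all indebted, so each is longer than $H$. Let $G_j$ be the number of consecutive slots from $t_j$ on without a real arrival. Then $t_i-t_j\le G_j$, so $i-j\le G_j/H$. Round $i$ has at most two losses, each with lag at most $G_j+H$. Charge them to round $j$, which is counted in \eqref{empty}. Its total charge is at most $2(1+G_j/H)(G_j+H)$. Given the past, $G_j$ is geometric with parameter $\lambda$, so this charge has conditional mean $\lesssim H$.

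By \eqref{skips} and \eqref{empty}, the indebted rounds have expected total lag $\lesssim H\,\E\sum I_i+O(1)$. With Steps 1 and 2, this proves \eqref{lags}.

\emph{Step 4: Cost.} Put $f_t(y)=(t-y+1)\wedge D$. Then
\[
c(t)-\hat c(t)=r(t)\big[f_t(\tilde u(t))-f_t(\hat u(t))\big]+r(t)\big[f_t(u(t))-f_t(\tilde u(t))\big].
\]
The first bracket telescopes over the pending updates. A virtual update $s$ that comes $X_s$ slots after the previous one contributes at most $X_s\wedge D$, in at most $W(s)\wedge D$ slots. By stationarity, $X_s\wedge D$ sums over the updates in $[1,n]$ to at most $n\min\{1,\sigma D\}$ in expectation. By Lemma~\ref{delay}, the first term has expected time average $\lesssim w\min\{1,\sigma D\}$.

The second bracket is positive only if $\tilde u(t)>u(t)$ and $t-\tilde u(t)<D$. Then $\tilde u(t)$ lies in a rest or in a failed call. It thus belongs to a loss, say in slot $\theta$ with lag $\ell$, and the bracket is at most $\ell\wedge D$. The slots with a request that are attributed to this loss are of three kinds:
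\begin{itemize}
\item slot $\theta$ and, if the loss ends a rest, the $H\le T\wedge D$ slots of that rest;
\item at most $R\wedge D$ slots after $\theta$, up to the next virtual update;
\item at most $6L$ slots in which that update is pending.
\end{itemize}
Both the loss and its lag are determined by the past through $\theta$. By \eqref{regular}, the conditional expected number of these slots is $\lesssim(T\wedge D)+L$. By \eqref{lags}, the second term has long-run average $\lesssim w\sigma((T\wedge D)+L)$. Finally, $\sigma(T\wedge D)\lesssim\min\{1,\sigma D\}$ by Lemma~\ref{single}.
\end{proof}

\begin{theorem}\label{thm}
There is an absolute constant $c_*$ with the following property. For all $1\le N<K$, all $2\le\Delta^{\max}\le\infty$, all $p_k,\lambda_k\in(0,1]$, and all finite $B_k\ge1$, the relax-then-emulate policy satisfies \eqref{budget} under partial battery knowledge, and
\[
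\bar C_{\tilde\pi}-\bar C^\star\le\bar C_{\tilde\pi}-\bar C_\R\le c_*\frac{L^{3/2}\sqrt N}K\le c_*\frac{\min\{\Delta^{\max},1/\Gamma\}}{\sqrt K}.
\]
\end{theorem}
\begin{proof}
The service rule enforces \eqref{budget}, and Lemma~\ref{informed} removes the extra information. By \eqref{virtual}, $\sum_k\sigma_k\le N$. Hence $\sum_k\min\{1,\sigma_kD\}\le\min\{K,ND\}=NL$ and $\sum_k\sigma_kL\le NL$. Summing Lemma~\ref{emulate} over the sensors and using \eqref{virtual}, we obtain
\[
K(\bar C_{\tilde\pi}-\bar C_\R)\lesssim1+wNL\le2L^{3/2}\sqrt N .
\]
The last inequality of the theorem follows from $LN\le K$.
\end{proof}

In particular, the gap for uncapped AoI is at most $c_*\sqrt K/N$. It vanishes whenever $N/\sqrt K\to\infty$, even if the harvesting rates tend to zero and the optimal cost diverges. For smaller budgets we have a relative guarantee.

\begin{cor}
If $p_k\ge p_{\min}>0$ for all $k$, then $\bar C_{\tilde\pi}\le\big(1+8c_*/(p_{\min}^2\sqrt K)\big)\bar C^\star$ for every $N$ and $\Delta^{\max}$.
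\end{cor}
\begin{proof}
It suffices to show that $\bar C^\star\ge p_{\min}^2L/8$. If $p_{\min}<4\Gamma$, then $L<4/p_{\min}$, and $\bar C^\star\ge p_{\min}$ is enough. Otherwise, let $m=\lfloor K/(2N)\rfloor$. In any slot $t>m$, at least $K/2$ sensors have had no update in the preceding $m$ slots. They receive at least $p_{\min}K/2$ requests on average, of which at most $N\le p_{\min}K/4$ are served by a fresh update. The others see an age of at least $L/2$, so $\bar C^\star\ge p_{\min}L/8$.
\end{proof}

\section{Tightness of the Bound}
We now bound from below the distance between the optimal cost and the relaxed cost.

\begin{Pro}\label{prop}
Let $1\le N\le K/2$, and let $\lambda_k=1$ and $p_k=\Gamma$ for all $k$. Then
\[
\bar C^\star-\bar C_\R\ge\frac{\sqrt N}{14K}\,\min\Big\{\Delta^{\max}-1,\ 1+\Big\lfloor\frac K{14N^{3/2}}\Big\rfloor\Big\}.
\]
\end{Pro}
\begin{proof}
Commanding at every request is feasible for the relaxed problem and serves each request at the least possible age, $1$. Thus $\bar C_\R=\Gamma$.

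The number $Y$ of requests in a slot is binomial with mean $N$ and variance $\tau\ge N/2\ge1/2$. Its fourth central moment is at most $3\tau^2+\tau\le5\tau^2$. By H\"older's inequality,
\[
\E(Y-N)^+=\tfrac12\E|Y-N|\ge\tfrac12\sqrt{\tau/5}\ge\sqrt N/7 .
\]
Let $m=\lfloor K/(14N^{3/2})\rfloor$, and take any policy that satisfies \eqref{budget}. Before a slot $t>m$, choose $K-Nm$ sensors without an update in the preceding $m$ slots. The number $Y'$ of their requests in slot $t$ satisfies
\[
\E(Y'-N)^+\ge\E(Y-N)^+-Nm\Gamma\ge\sqrt N/14 .
\]
At least $(Y'-N)^+$ of these requests get no fresh update, and each of them sees an age of at least $(m+2)\wedge D$ instead of $1$.
\end{proof}

Theorem~\ref{thm} and Proposition~\ref{prop} show that, for $N\le K/2$ and bounded $L$, the worst case of $\bar C^\star-\bar C_\R$ is $\Theta(\sqrt N/K)$. This covers a fixed $\Gamma\le1/2$ with any cap, and a fixed cap with any $N\le K/2$. For $\Delta^{\max}=\infty$, the proposition also gives $\bar C^\star-\bar C_\R\ge1/(196N)$. So no bound on this distance can vanish with $K$ uniformly in both the cap and the budget. These lower bounds concern the relaxation only, and they do not exclude faster convergence of some policy to $\bar C^\star$.

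\section{Conclusion}
For EH sensors with Bernoulli requests and arrivals under partial battery knowledge, we constructed a policy whose on-demand AoI exceeds the optimum by at most an absolute constant times $\min\{\Delta^{\max},1/\Gamma\}/\sqrt K$. The bound holds for arbitrary heterogeneous sensors and for uncapped AoI. For bounded $L$ and $N\le K/2$, its sharper form $L^{3/2}\sqrt N/K$ has the exact worst-case order of the distance to the relaxed bound. The exact dependence on $L$ when both $\Delta^{\max}$ and $1/\Gamma$ grow remains open.

\end{document}
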